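# Constant Shifting Values Give Exact Policy Convergence in Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free algorithms for average reward reinforcement learning usually need forced exploration and vanishing learning rates. CSV-learning (Yang et al. 2016) uses neither: it acts greedily and subtracts a constant shifting value (CSV) from every reward. Its convergence theorem, however, is asymptotic and is derived from a noise-free differential equation. This paper analyzes the sampled algorithm in arbitrary finite communicating MDPs. For all but finitely many CSVs below the optimal average reward, and for a small constant learning rate, the learner almost surely settles forever on a policy that earns more than the CSV. We bound the expected settling time by an explicit polynomial and prove an exponential tail. If the CSV separates the best average reward from the second best, regret is bounded uniformly in time. We also show that our time bound is tight up to an absolute constant, and that the quadratic dependence of the learning rate on the gap is necessary for polynomial time.

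## Introduction

In average reward reinforcement learning (RL), an agent acts forever in an unknown Markov decision process (MDP) and is judged by its reward per step. Model-free methods suit this task because they store one number per state-action pair. Their guarantees normally rely on a mechanism that keeps trying inferior actions, together with learning rates that decay.

Yang et al. (2016) proposed using prior knowledge instead. Their CSV-learning is greedy undiscounted Q-learning with a constant learning rate $\alpha$ and rewards $r-\hat\rho$. Their main theorem (Theorem 2) says that, in an ergodic MDP, the optimal policy is eventually reached if
$$\max_{\pi\ne\pi^*}\rho^\pi<\hat\rho\le\rho^*.$$
The argument removes the sampling noise and updates all entries at once, and it gives no rate. The actual algorithm updates only the greedy action, and its noise never fades. This difference matters: at $\hat\rho=\rho^*$ the sampled algorithm need not converge (Proposition 1).

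We prove a finite-time theorem for the sampled algorithm. Let $n$ be the number of state-action pairs and $\omega$ the span of the initial table. Let $\Delta$ be the distance from $\hat\rho$ to the nearest average reward of a recurrent class. Let $\tau$ bound the diameter and the hitting times within classes that earn more than $\hat\rho$. If $\hat\rho<\rho^*$ and $\alpha\le\Delta^2/(128\tau^2\ln(50n))$, then with probability at least $1-\delta$ the learner settles permanently in such a class within
$$O\!\left(\frac{n(\omega+\tau)}{\alpha\Delta}+\frac{n\tau^2}{\Delta^2}\ln\frac1\delta\right)$$
steps (Theorem 2). The MDP need not be ergodic, the optimal policy need not be unique, and $\hat\rho$ may lie below the second best average reward.

The first term is tight (Proposition 2). Moreover, the learning rate $\alpha=9\Delta^2$ can already require superpolynomial time (Proposition 3). To our knowledge, Theorem 2 is the first guarantee of exact, permanent policy convergence in polynomial time for greedy constant-rate Q-learning in stochastic communicating MDPs.

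## Preliminaries and Related Work

This section fixes notation, states two standard facts, and reviews earlier guarantees.

An MDP has a finite state set $S$ and finitely many actions in each state, giving $n$ pairs $z=(s,a)$. Playing $z$ produces a reward in $[0,1]$ and a next state, drawn from a fixed joint law. The mean reward is $\bar r(z)$, and $Pv(z)=\sum_{s'}P(s'|z)v(s')$. We write $\mathrm{sp}(v)=\max v-\min v$. The *diameter* $D$ is the maximum, over $s,s'$, of the least expected time needed to reach $s'$ from $s$. The MDP is *communicating* if $D<\infty$.

A *class* is a set $C=\{(s,\pi(s)):s\in S_C\}$, where $S_C$ is a recurrent class of a deterministic stationary policy $\pi$. Let $\mu_C(f)$ be the stationary average of $f$ on $C$, and put $\rho_C=\mu_C(\bar r)$. The optimal average reward of a communicating MDP is $\rho^*=\max_C\rho_C$.

**Fact 1** (Puterman 1994, Chapters 8–9; Bartlett and Tewari 2009). *In a communicating MDP, for every real function $f$ on pairs there is $h:S\to\mathbb R$ such that*
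$$\max_a\,[f(s,a)+Ph(s,a)]=h(s)+\max_C\mu_C(f)\quad\text{for all }s,\qquad \mathrm{sp}(h)\le D\,\mathrm{sp}(f).$$

**Fact 2** (Aldous and Fill 2002, Chapter 2). *Let $(X_j)$ be a finite irreducible Markov chain with stationary law $\mu$ and a fixed initial state. If $\nu$ is a stopping time with $0<E\nu<\infty$ and $X_\nu=X_0$, then $E\sum_{j<\nu}f(X_j)=\mu(f)\,E\nu$.*

**RVI and differential Q-learning** converge when all pairs are updated infinitely often with decaying rates (Abounadi, Bertsekas, and Borkar 2001; Wan, Naik, and Sutton 2021; Wan, Yu, and Sutton 2024). For synchronous RVI Q-learning, Kar et al. (2026) bound the expected suboptimality of the greedy policy by $O(1/t)$. Their learning rates, like ours, depend on a policy gap and on hitting times.

**Optimistic Q-learning** uses bonuses to obtain regret $\tilde O(T^{2/3})$ (Wei et al. 2020) or $\tilde O(\sqrt T)$ (Zhang and Xie 2023).

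**Bonus-free Q-learning** has mostly been studied under discounting. Even-Dar and Mansour (2001) obtain near-optimal policies from greedy play with large initial values. Singh et al. (2026) obtain regret close to $T^{9/10}$ with randomized exploration. Peng (2026) bounds the error of constant-rate Q-learning at a prescribed time.

**Satisficing algorithms** use the same prior knowledge as CSV-learning and are the closest earlier work. In bandits, side information about the best mean permits bounded regret (Bubeck, Perchet, and Rigollet 2013). With one state and a zero initial table, CSV-learning is the RS rule of Tamatsukuri and Takahashi (2019), who study its convergence and finite regret. In MDPs, Hajiabolhassan and Ortner (2025) obtain bounded regret relative to a given level using model-based algorithms, which have no learning rate to tune. Our result needs a sufficiently small learning rate. In return, it uses only $n$ stored values and no planning, and it gives an exponential tail for the time of the *last* policy change.

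Table 1: Guarantees for average reward RL.

| Method | Uses $\hat\rho$ | Model-free | Exploration | Guarantee |
|---|---|---|---|---|
| Wan, Yu, and Sutton | no | yes | assumed | asymptotic convergence |
| Kar et al. | no | yes | simulator | $O(1/t)$ suboptimality |
| Zhang and Xie | no | yes | bonuses | $\tilde O(\sqrt T)$ regret |
| Hajiabolhassan and Ortner | yes | no | planned | bounded regret against $\hat\rho$ |
| Yang et al. | yes | yes | greedy | asymptotic, noise-free |
| This paper | yes | yes | greedy | exact convergence, exponential tail, bounded regret |

## Our Methods

We first describe the learner and prove two pathwise properties of greedy play. We then introduce the main tool, a nondecreasing *shadow table* that bounds the Q-values from below up to a small error.

### Tabular CSV-learning with a margin

Given $\hat\rho\in[0,1]$, put $c_t=r_t-\hat\rho$, $\bar c=\bar r-\hat\rho$ and $V_t(s)=\max_aQ_t(s,a)$.

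> **Algorithm 1: CSV-learning** (Yang et al. 2016), run without termination
>
> Start from any state $s_0$ and any table $Q_0$. For $t=0,1,\dots$:
> 1. Play $z_t=(s_t,a_t)$ with $a_t\in\arg\max_aQ_t(s_t,a)$, and observe $r_t,s_{t+1}$.
> 2. Set $Q_{t+1}(z_t)=(1-\alpha)Q_t(z_t)+\alpha\,(c_t+V_t(s_{t+1}))$, leaving the other entries unchanged.

Ties may be broken by any rule that does not see the future. We write $E_t$ for expectation given the history up to and including $z_t$, and $\omega=\mathrm{sp}(Q_0)$. A class is *good* if $\rho_C>\hat\rho$.

**Assumption 1.** *The MDP is communicating. The number $\tau\ge1$ bounds $D$, and it bounds the expected hitting time between any two states of a good class under the policy of that class.*

**Assumption 2.** *We have $\hat\rho<\rho^*$, and $\Delta\in(0,1]$ satisfies $|\rho_C-\hat\rho|\ge\Delta$ for every class $C$.*

**Assumption 3.** *The learning rate satisfies $0<\alpha\le\Delta^2/(128\tau^2\ln(50n))$.*

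Every finite communicating MDP has a finite $\tau$, and all but finitely many $\hat\rho<\rho^*$ have a positive $\Delta$. In the setting of Yang et al. with $\hat\rho<\rho^*$, the only good class is $\pi^*$. There $\tau$ need only bound the hitting times of the optimal policy.

The three assumptions are in force until the section on lower bounds. Put $\kappa=\Delta/(128\alpha\tau^2)$. Then
$$\kappa\Delta\ge\ln(50n)>3,\qquad \alpha\le\frac{\Delta^2}{500\tau^2}.\tag{1}$$

**Definition 1** (Settling time). *$T^\circ$ is the least $t$ for which some good class contains $z_u$ for all $u\ge t$. If there is no such $t$, then $T^\circ=\infty$.*

Adding a constant to $Q_0$ adds the same constant to every $Q_t$. We therefore normalize $\max Q_0=0$.

**Lemma 1.** *If $Q_t(s,a)>0$, then $a$ is the unique greedy action at $s$.*

*Proof.* We show by induction that each state has at most one positive entry. This holds at time $0$. If $s_t$ has a positive entry, only that entry is updated. If it has none, the update creates at most one. □

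The next lemma relates the reward collected to the sum of the table. A related identity is used for differential Q-learning by Wan, Naik, and Sutton (2021).

**Lemma 2.** *If $x\ge0$ and all entries of $Q_T$ are at least $-x$, then $\sum_{t<T}c_t\ge-nx/\alpha-\alpha T$.*

*Proof.* Let $\Phi_t=\alpha^{-1}\sum_zQ_t(z)-V_t(s_t)$. Since $Q_t(z_t)=V_t(s_t)$,
$$\Phi_{t+1}-\Phi_t=c_t+V_t(s_{t+1})-V_{t+1}(s_{t+1}).$$
The last difference vanishes if $s_{t+1}\ne s_t$. Otherwise the updated entry moves by $\alpha c_t$, so the difference is at most $\alpha$. Finally, $\Phi_t$ is a nonnegative combination of entries with total weight below $n/\alpha$. Hence $\Phi_0\le0$ and $\Phi_T\ge-nx/\alpha$. Summing over $t$ proves the claim. □

### The shadow table

Lemma 2 does not prevent the learner from alternating forever between good and bad classes. To exclude this, we record progress in a table that never decreases and that appears only in the analysis. Counting the changes of a monotone table is an idea from delayed Q-learning (Strehl et al. 2006). The clipping below is a local variant of span truncation (Fruit et al. 2018).

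For $v:S\to\mathbb R$ and a pair $z$, define
$$v^z(s')=\min\Big\{v(s'),\ 3\tau+\min_{y:P(y|z)>0}v(y)\Big\},\qquad Fv(z)=\bar c(z)+Pv^z(z).$$
The operator $F$ is monotone. On the successors of $z$, the function $v^z$ has span at most $3\tau$, however large $\mathrm{sp}(v)$ is.

Fix $x\ge8(\omega+\tau)$, and put
$$\epsilon=\Delta/4,\qquad T_x=\lfloor 50nx/(\alpha\Delta)\rfloor.$$
Let $h$ be given by Fact 1 for $f=\bar c$, shifted so that $\max h=-\omega-1$. Then $\mathrm{sp}(h)\le\tau$.

**Definition 2** (Shadow table). *Let $q_0=\bar c+Ph$. Given $q_t$, define*
$$\bar q_t=\epsilon\lfloor q_t/\epsilon\rfloor-\epsilon,\qquad v_t(s)=\min\{4x,\ \max_a\bar q_t(s,a)\},$$
$$q_{t+1}(z_t)=(1-\alpha)q_t(z_t)+\alpha Fv_t(z_t).$$
*The other entries are unchanged.*

Note that $q_t-2\epsilon<\bar q_t\le q_t-\epsilon$.

**Lemma 3.** *We have $-(\omega+\tau+2)\le q_0\le Q_0$. The tables $q_t$ are nondecreasing in $t$, and they satisfy $q_t\le Fv_t$ and $q_t-q_0\le4.5x$.*

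*Proof.* The first claim follows from $|\bar c|\le1$, the normalization of $h$, and $Q_0\ge-\omega$.

By Fact 1, $\max_aq_0(s,a)=h(s)+\rho^*-\hat\rho\ge h(s)+4\epsilon$. Thus $v_0\ge h$, and $Fv_0\ge Fh=q_0$. If $q_t\le Fv_t$, then $q_t\le q_{t+1}\le Fv_t$. This gives $v_{t+1}\ge v_t$, and so $q_{t+1}\le Fv_{t+1}$.

Finally, $q_t\le Fv_t\le4x+1$. Hence $q_t-q_0\le4x+\omega+\tau+3\le4.5x$. □

With a constant learning rate, large deviations of the noise keep recurring. We charge them to a single offset and show that it grows slowly.

**Lemma 4.** *With probability at least $1-e^{-\kappa x}$,*
$$Q_t\ge q_t-\epsilon-x/2\qquad\text{for all }t\le T_x.\tag{2}$$

*Proof.* Let $\zeta_t=Fv_t(z_t)-c_t-v_t^{z_t}(s_{t+1})$. Conditionally on the history, $\zeta_t$ has mean zero and lies in an interval of length $4\tau$. Starting from the table $\xi_0=0$ and the number $d_0=0$, define
$$y_t=(1-\alpha)\xi_t(z_t)+\alpha\zeta_t,\qquad \xi_{t+1}(z_t)=\min\{y_t,\epsilon\},\qquad d_{t+1}=d_t+(y_t-\epsilon)^+.$$
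The other entries of $\xi_t$ are unchanged.

We claim that $Q_t\ge q_t-\xi_t-d_t$ for all $t$. This holds at $t=0$. If it holds at $t$, then $\xi_t\le\epsilon$ gives $V_t\ge v_t-d_t\ge v_t^{z_t}-d_t$. Therefore
$$Q_{t+1}(z_t)\ge q_{t+1}(z_t)-y_t-d_t=q_{t+1}(z_t)-\xi_{t+1}(z_t)-d_{t+1}.$$
For the other entries the claim persists because $d_t$ is nondecreasing. It now suffices to bound the probability that $d_{T_x}>x/2$.

Let $\lambda=8\kappa$ and $p=e^{-\lambda\epsilon/2}=e^{-\kappa\Delta}$. By Eq. 1, $p\le1/(50n)$. Define
$$W_t=e^{\lambda d_t/2}\prod_z\big(1+e^{\lambda(\xi_t(z)-\epsilon)}\big).$$
Then
$$\frac{W_{t+1}}{W_t}\le\frac{1+e^{\lambda(y_t-\epsilon)}}{1+e^{\lambda(\xi_t(z_t)-\epsilon)}}.$$
This is an equality if $y_t\le\epsilon$, and otherwise it follows from $2e^{u/2}\le1+e^u$.

Hoeffding's lemma gives $E_te^{\lambda\alpha\zeta_t}\le e^{2\lambda^2\alpha^2\tau^2}=e^{\alpha\lambda\epsilon/2}$. By convexity,
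$$E_te^{\lambda(y_t-\epsilon)}\le e^{(1-\alpha)\lambda(\xi_t(z_t)-\epsilon)-\alpha\lambda\epsilon/2}\le(1-\alpha)e^{\lambda(\xi_t(z_t)-\epsilon)}+\alpha p.$$
Hence $E_tW_{t+1}\le(1+\alpha p)W_t$. Since $W_0=(1+p^2)^n$,
$$Ee^{4\kappa d_{T_x}}\le e^{np^2+\alpha pT_x}\le e^{2x/\Delta}.$$
Markov's inequality and Eq. 1 give $\Pr(d_{T_x}>x/2)\le e^{2x/\Delta-2\kappa x}\le e^{-\kappa x}$. □

## Convergence Analysis

We show that playing a good class raises the shadow table until all entries of some good class are high. The total rise is limited, so a long delay would force the average reward below $\hat\rho$, contradicting Lemma 2. We then show that a good class with high entries is unlikely ever to be left.

**Definition 3** (Critical time and progress). *The critical time $\sigma$ is the first $t$ at which some good class $C$ has $\min_C\bar q_t>4x-3\tau$. The progress at a pair $z$ is*
$$b_t(z)=\min\big\{4\tau,\ (Fv_t(z)-\bar q_t(z)-2\epsilon)^+\big\}.$$

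We have $\sigma\ge1$, and $b_t$ is determined by $\bar q_t$. By Lemma 3, $0\le b_t\le Fv_t-q_t$. Hence, for every $T$,
$$\sum_{t<T}b_t(z_t)\le\frac1\alpha\sum_z\big(q_T(z)-q_0(z)\big)\le\frac{4.5\,nx}{\alpha}.\tag{3}$$

**Lemma 5.** *If $t<\sigma$, then $\mu_C(b_t)\ge(\rho_C-\hat\rho)/2$ for every good class $C$.*

*Proof.* Identify each state of $S_C$ with its pair in $C$. Let $m=\min_C\bar q_t$, and define on $S_C$
$$u=\min\{\bar q_t,\ m+3\tau\},\qquad \psi=\bar c+Pu-u-\Delta/2,\qquad H=\{\bar q_t>m+3\tau\}.$$
Since $t<\sigma$, we have $m+3\tau\le4x$. Thus $v_t\ge u\ge m$ on $S_C$.

For $z\in C$, all successors lie in $S_C$, so $v_t^z$ is clipped at a level of at least $m+3\tau$. It follows that $Fv_t\ge\bar c+Pu$ on $C$. Outside $H$ we have $u=\bar q_t$, and $\psi\le4\tau$ everywhere. Therefore $b_t\ge\psi$ outside $H$.

If $H$ is empty, then
$$\mu_C(b_t)\ge\mu_C(\psi)=\rho_C-\hat\rho-\Delta/2\ge(\rho_C-\hat\rho)/2.$$

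Otherwise, start the chain $(X_j)$ of $C$ at a state where $\bar q_t=m$. Let $\nu'$ be its hitting time of $H$, and let $\nu$ be its first return to $X_0$ after $\nu'$. Then $E\nu'\le\tau$ and $E\nu\le2\tau$. By $b_t\ge0$ and optional stopping,
$$E\sum_{j<\nu}b_t(X_j)\ge E\sum_{j<\nu'}\psi(X_j)\ge E\,[u(X_{\nu'})-u(X_0)]-\tfrac32E\nu'\ge\tfrac32\tau.$$
Fact 2 gives $\mu_C(b_t)\ge3/4$. This suffices because $\rho_C-\hat\rho\le1$. □

**Lemma 6.** *With probability at least $1-e^{-\kappa x}$, either $\sigma\le T_x$ or*
$$\sum_{t<T_x}c_t<-\frac{\Delta T_x}2+\frac{23\,nx}\alpha.\tag{4}$$

*Proof.* For $t<\sigma$, let $f_t=\bar c+\Delta-4b_t$. Every class has $\mu_C(f_t)\le0$. For good classes this follows from Lemma 5 and Assumption 2. For the others it follows from Assumption 2 and $b_t\ge0$. Also $\mathrm{sp}(f_t)\le17\tau$. Fact 1 therefore provides $\phi_t:S\to[0,17\tau^2]$ with
$$\bar c(z)+\Delta+P\phi_t(z)\le\phi_t(s)+4b_t(z)\qquad\text{for all }z=(s,a).$$
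Choose $\phi_t$ as a fixed function of $\bar q_t$, and set $\phi_\sigma=0$.

Let $\eta=\Delta/(80\tau^2)$. For $|y|\le3/2$ we have $e^{\eta y}\le1+\eta y+\frac94\eta^2\le1+2\eta$. Hence, for $t<\sigma$,
$$\begin{aligned}
E_t\big[e^{\eta(c_t+\Delta/2)}(1+\eta\phi_t(s_{t+1}))\big]
&\le1+\eta\big(\bar c(z_t)+\Delta/2+P\phi_t(z_t)\big)+37\tau^2\eta^2\\
&\le1+\eta\phi_t(s_t)+4\eta b_t(z_t)\\
&\le(1+\eta\phi_t(s_t))\,e^{4\eta b_t(z_t)}.
\end{aligned}\tag{5}$$

Let $N_t$ count the times $u<t$ with $\bar q_{u+1}\ne\bar q_u$. For $t\le\sigma$, define
$$\Sigma_t=\sum_{u<t}\big(c_u+\Delta/2-4b_u(z_u)\big)-17\tau^2(N_t+1),\qquad G_t=(1+\eta\phi_t(s_t))\,e^{\eta\Sigma_t}.$$
The function $\phi_t$ changes only when $N_t$ increases. Such a change multiplies $1+\eta\phi_t$ by at most $e^{17\eta\tau^2}$. By Eq. 5, $G_{t\wedge\sigma}$ is therefore a nonnegative supermartingale, and $G_0\le1$. Markov's inequality yields
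$$\Pr\big(\sigma>T_x,\ \Sigma_{T_x}\ge4nx/\alpha\big)\le e^{-4\eta nx/\alpha}\le e^{-\kappa x}.$$

Each entry of $\bar q_t$ rises by at most $4.5x+\epsilon\le5x$ in total, in jumps of at least $\epsilon$. Thus $N_t\le20nx/\Delta$, and Eq. 1 gives
$$17\tau^2(N_t+1)\le357\tau^2nx/\Delta\le nx/\alpha.$$
Together with Eq. 3, this shows that $\Sigma_{T_x}<4nx/\alpha$ implies Eq. 4. □

We state the next result without normalizing $Q_0$, because it will be applied to several initial tables.

**Theorem 1.** *Let $M=\max Q_0$ and $x\ge8(\omega+\tau)$. With probability at least $1-2e^{-\kappa x}$, both of the following hold:*

*(a) All entries of $Q_t$ are at least $M-x$ for all $t\le T_x$.*

*(b) At some time $t\le T_x$, all entries of some good class are at least $M+3x$.*

*Proof.* Take $M=0$, and suppose the events of Lemmas 4 and 6 occur. By Eq. 2 and Lemma 3,
$$Q_t\ge-(\omega+\tau+2)-\epsilon-x/2\ge-x\qquad(t\le T_x).$$
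This proves (a).

If $\sigma>T_x$, then Lemma 2 and Eq. 4 give $(\Delta/2-\alpha)T_x<24nx/\alpha$. This is impossible, since $\Delta/2-\alpha\ge0.49\Delta$ and $T_x\ge49nx/(\alpha\Delta)$. Hence $\sigma\le T_x$. On the class that defines $\sigma$, Eq. 2 gives
$$Q_\sigma\ge\bar q_\sigma-x/2>4x-3\tau-x/2\ge3x.$$
This proves (b). □

**Theorem 2** (Main theorem). *Under Assumptions 1–3, $T^\circ$ is almost surely finite for every initial state, initial table and tie-breaking rule. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$T^\circ\le\frac{400\,n(\omega+\tau)}{\alpha\Delta}+\frac{6400\,n\tau^2}{\Delta^2}\ln\frac1\delta,$$
*and no state's set of greedy actions changes after the time on the right. Moreover,*
$$E\,T^\circ\le\frac{413\,n(\omega+\tau)}{\alpha\Delta}.$$

*Proof.* Take $\max Q_0=0$ and $x\ge8(\omega+\tau)$. Let $t_0$ be the first time at which all entries of some good class $C$ are at least $3x$. By Theorem 1, $\Pr(t_0>T_x)\le2e^{-\kappa x}$. Condition on the history up to a finite $t_0$. By minimality of $t_0$ we have $z_{t_0-1}\in C$, so $s_{t_0}\in S_C$.

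Consider the MDP that consists only of the pairs in $C$. It satisfies Assumptions 1–3 with the same $\tau,\Delta,\alpha$, and hence has the same $\kappa$. Run Algorithm 1 in this restricted MDP, starting from $s_{t_0}$ and $Q_{t_0}|_C$. By Lemma 1, we can couple it with the actual run so that the two agree for as long as all restricted entries are positive.

The restricted MDP has one action per state. Its trajectory therefore does not depend on the table, and its updates are monotone in the table. Suppose that all restricted entries are at least $3\cdot2^jx$ at a stopping time $t_j$. From then on they dominate the run started from the constant table $3\cdot2^jx$ along the same trajectory.

Apply Theorem 1 to that run with parameter $2^{j+1}x$, and let $t_{j+1}>t_j$ be the first time it reaches the level in part (b). Except with conditional probability $2e^{-\kappa2^{j+1}x}$, the time $t_{j+1}$ is finite, the restricted entries are at least $2^jx$ throughout $[t_j,t_{j+1}]$, and they are at least $3\cdot2^{j+1}x$ at $t_{j+1}$.

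Since $\kappa x>24$, the probability that any stage fails, including the first, is at most
$$\sum_{j\ge0}2e^{-\kappa2^jx}\le3e^{-\kappa x}.$$
If no stage fails, the entries of $C$ stay positive from $t_0$ onward. The learner then stays in $C$, whose actions are uniquely greedy, and all other entries are frozen. In particular $T^\circ\le t_0\le T_x$.

Now choose $x=8(\omega+\tau)+\kappa^{-1}\ln(1/\delta)$. Then $3e^{-\kappa x}\le\delta$, which gives the tail bound. Integrating it gives the bound on the mean, because $6400\tau^2/\Delta^2\le13/\alpha$ by Eq. 1. □

**Corollary 1.** *Suppose in addition that $\hat\rho$ exceeds the average reward of every suboptimal class. Then the final class is optimal. If every policy is irreducible, the final greedy policy is optimal from every state. For every horizon $T$,*
$$E\sum_{t<T}(\rho^*-r_t)\le450\,\frac{\rho^*-\hat\rho}{\Delta}\cdot\frac{n(\omega+\tau)}\alpha.$$

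*Proof.* All good classes are now optimal, which gives the first two claims.

Let $g=\rho^*-\hat\rho\ge\Delta$, and for $z=(s,a)$ put $\Gamma(z)=g+h(s)-\bar c(z)-Ph(z)$. By Fact 1, $\Gamma\ge0$. Since $\mu_C(\Gamma)=\rho^*-\rho_C$, the function $\Gamma$ vanishes on optimal classes. For every $T$,
$$\sum_{t<T}\Gamma(z_t)=gT-\sum_{t<T}c_t+h(s_0)-h(s_T)+\sum_{t<T}m_t,\tag{6}$$
where $m_t=c_t+h(s_{t+1})-\bar c(z_t)-Ph(z_t)$. The $m_t$ are martingale differences with conditional range at most $2\tau$. By the Azuma–Hoeffding inequality, $\sum_{t<T_x}m_t\le nx/\alpha$ except with probability $e^{-\kappa x}$.

Combine this with Theorem 1(a), Lemma 2 and the proof of Theorem 2. With probability at least $1-4e^{-\kappa x}$,
$$\sum_{t\ge0}\Gamma(z_t)=\sum_{t<T_x}\Gamma(z_t)\le(g+\alpha)T_x+\frac{2nx}\alpha+\tau\le53\,\frac g\Delta\cdot\frac{nx}\alpha.$$
Integrating over $x\ge8(\omega+\tau)$ bounds the mean of the left side by $53(g/\Delta)(n/\alpha)\big(8(\omega+\tau)+1/\kappa\big)$. By Eq. 6, the expected regret exceeds this by at most $\tau$. Since $1/\kappa<1/3$, the claim follows. □

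For example, take a constant initial table, the largest permitted $\alpha$, and $\hat\rho$ midway between the two best average rewards. The regret is then $O(n\tau^3\ln(50n)/\Delta^2)$ at every horizon.

## Lower Bounds

Three families of MDPs show the limits of Theorem 2. All use $\hat\rho=1/2$.

### The endpoint $\hat\rho=\rho^*$

**Proposition 1.** *There is a one-state MDP with $\hat\rho=\rho^*$ in which, for every $\alpha\in(0,1]$, the action almost surely changes infinitely often.*

*Proof.* Let action 1 pay a fair Bernoulli reward and let action 2 pay $0$. Each play adds $\alpha c_t$ to the entry played. If action 1 were eventually always played, a simple symmetric random walk would be bounded below, which has probability zero. If action 2 were eventually always played, its entry would tend to $-\infty$ while remaining greedy, which is impossible. □

### The settling time

**Proposition 2.** *Let $n\ge3$, $\tau\ge1$, $\omega\ge0$, $0<\Delta\le1/8$ and $0<\alpha\le1/72$. There are an MDP with $n$ pairs satisfying Assumptions 1–2 and a table of span $\omega$ such that, with probability at least $1/2$,*
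$$T^\circ\ge\frac{(n-2)(\omega+\tau/1152)}{\alpha\Delta}.$$

*Proof.* There are two states, and the learner starts in state 1. That state has $n-2$ *idle* self-loops with reward $1/2-\Delta$, and a *work* action with reward $1/4$. State 2 has one action, with reward $1$. Each non-idle action changes the state with probability $1/\tau$. These two actions form the only good class, with average reward $5/8$. Initialize the idle entries to $\omega$. Initialize the work entry $X$ and the entry $Y$ of state 2 to $0$.

Let $m=\lfloor\tau/(72\alpha)\rfloor\ge\tau/(144\alpha)$. In expectation, the first $m$ work plays cause $m/\tau$ visits to state 2, of total length $m$. By Markov's inequality, with probability at least $1/2$ there are at most $4m/\tau$ such visits and their total length is at most $4m$. Suppose this occurs.

At the first work play all entries are at most $0$. The largest entry rises only in state 2, by at most $\alpha/2$ per step. The quantity $\min\{X,Y\}$ falls only at work plays, by at most $\alpha/4$ each. Hence $Y-X\le9\alpha m/4$ during the first $m$ work plays.

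A work play changes $X$ by $-\alpha/4$, plus $\alpha(Y-X)$ if the state changes. After $m$ of them,
$$X\le-\frac{\alpha m}4+\frac{9(\alpha m)^2}\tau\le-\frac{\alpha m}8\le-\frac\tau{1152}.$$
Almost surely the learner is in state 1 again, and it idles until every idle entry is at most $X$. Each idle play lowers one entry by $\alpha\Delta$, and all idle plays precede $T^\circ$. □

### The learning rate

The last example is a form of the hot stove effect (Denrell and March 2001): a noisy but superior action is repeatedly abandoned after bad luck.

**Proposition 3.** *Fix an integer $J\ge5$. For each $k\ge2$ there is an ergodic MDP satisfying Assumptions 1–2, with $n=k+2$, $\tau=3k$ and $\Delta=k^{-J}/3$, whose two policies have average rewards $\hat\rho\pm\Delta$. For $Q_0=0$ and $\alpha=9\Delta^2$, these MDPs satisfy*
$$\Pr\big(T^\circ\le\exp(k^{1/5})\big)\to0\qquad(k\to\infty).$$

*Proof.* Put $\theta=k^{-J}$, so that $\alpha=\theta^2$. The states are a hub, where the learner starts, and $k$ leaves. At the hub, the *safe* action pays $1/2-\theta$. The *risky* action pays $1/2+\theta\pm1/4$, with an independent fair sign. Both lead to a uniformly random leaf. A leaf pays $1/2$, and returns to the hub or stays put with equal probability. The stated parameters follow directly.

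Self-loops at leaves do not change the table, so we work in rounds between hub visits. Let $I_i$ be the leaf drawn in round $i$. Let $V_i$ and $Y_i(j)$ be the values of the hub and of leaf $j$ after that round. Then
$$Y_i(I_i)=(1-\alpha)Y_{i-1}(I_i)+\alpha V_i.$$

Let $\zeta_u=\pm1/4$ be the noise of the $u$-th risky play, drawn in advance. Put $\xi_0=0$ and $\xi_u=(1-\alpha)\xi_{u-1}+\alpha\zeta_u$. Using the current value of $\xi$, call $Q(\text{risky})-\theta-\xi$ and $Q(\text{safe})+\theta$ the *corrected entries*. In round $i$, the corrected entry $\tilde Q$ of the action played becomes $(1-\alpha)\tilde Q+\alpha Y_{i-1}(I_i)$, and the other is unchanged.

Set $\Xi=k^{1/3}\theta$, $m=k^4$, $g=\lceil k^{1/4}\rceil$ and $\ell=g/\alpha$. With probability tending to one, the following hold for all indices up to $2\exp(k^{1/5})$:

1. $|\xi_u|\le\Xi$.
2. In any $m$ consecutive rounds, each leaf is drawn between $k^3-k^2$ and $k^3+k^2$ times.
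3. For each $u$, some $j\in\{1,\dots,g\}$ satisfies $\xi_{u+j\ell}-(1-\alpha)^\ell\xi_{u+(j-1)\ell}<-7\theta$.

Indeed, Hoeffding's and Chernoff's bounds give failure probabilities of at most $2e^{-8k^{2/3}}$ and $2ke^{-k/3}$ per index for items 1 and 2. The $g$ variables in item 3 are independent and identically distributed. Divided by $\theta$, they converge in law to $N(0,1/32)$ by Lindeberg's theorem. So item 3 fails with probability $e^{-\Omega(k^{1/4})}$ per index, and a union bound applies.

Assume items 1–3 and let $k$ be large. Corrected and actual entries then differ by at most $2\Xi$.

*Step 1: if $\mathrm{sp}(Y_u)\le\theta$ for all $u<i$, then $|V_i-Y_i(j)|\le4\Xi$ for every $j$.* Let $i_0\le i$ be the last index with $V_{i_0}\le Y_{i_0}(j)$; index $0$ has this property. Then $Y_u(j)$ is nondecreasing on $[i_0,i]$. At $i_0$, both corrected entries are at most $Y_i(j)+2\Xi$. Afterwards they are averaged only with values at most $Y_i(j)+\theta$. Hence $V_i\le Y_i(j)+4\Xi$. For the lower bound, reverse the inequalities and follow an entry that attains $V_{i_0}$.

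*Step 2: $\mathrm{sp}(Y_i)\le\theta$ throughout.* While this bound holds, Step 1 shows that no entry moves by more than $\alpha$ in a round. Suppose it holds up to round $i$, and that $\mathrm{sp}(Y_i)\le\theta/2$. Since $m\alpha=o(\theta)$, it holds for $m$ more rounds. By item 2,
$$Y_{i+m}(j)=Y_i(j)+\alpha k^3\big[V_i-Y_i(j)+O(\Xi/k+m\alpha)\big].$$
The error inside the brackets is $o(\theta)$, uniformly in $i$ and $j$. Therefore
$$\mathrm{sp}(Y_{i+m})\le(1-\alpha k^3)\theta/2+\alpha k^3\,o(\theta)\le\theta/2.$$
Induction from $i=0$ completes the step.

*Step 3: the risky action is always abandoned.* Suppose $T^\circ\le\exp(k^{1/5})$. Let $i$ be the last safe round, or $0$ if there is none. Let $U$ be the safe entry after round $i$.

If $i\ge1$, the safe entry did not increase in round $i$, because the risky action was played next. Its target $Y_{i-1}(I_i)-\theta$ was therefore at most $U$. By Step 2, $Y_i\le U+3\theta$. This also holds if $i=0$.

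During the next $g\ell$ rounds, each leaf is updated at most $2g\ell/k$ times, by at most $5\alpha\Xi$ each time. Its total movement is at most $10g^2\Xi/k=o(\theta)$, so all leaves stay below $U+4\theta$. The corrected risky entry starts at most $U+O(\Xi)$, and $(1-\alpha)^\ell\Xi=o(\theta)$. It is therefore at most $U+5\theta$ after each of the rounds $i+\ell,\dots,i+g\ell$.

By items 1 and 3, we have $\xi<-6\theta$ after one of these rounds. The risky entry is then below $U$, so the safe action is played again. This contradicts the choice of $i$. □

In this family, $n$, $\tau$, $1/\Delta$ and $1/\alpha$ are all polynomial in $k$. For any fixed $\beta,B>0$, taking $J$ and then $k$ large gives $\alpha\le\Delta^{2-\beta}/(n\tau)^B$. No condition of that form can therefore guarantee polynomial settling time.

## Conclusion

A constant shift suffices for greedy constant-rate Q-learning to settle permanently on a policy that earns more than the shift. This holds in every finite communicating MDP under explicit conditions on the shift and the learning rate. The worst-case expected settling time has order $n(\omega+\tau)/(\alpha\Delta)$, and the exponent of $\Delta$ in the learning rate cannot be lowered.

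The lower bounds concern CSV-learning and do not assert optimality among all algorithms. The margin $\Delta$ can be very small when many classes earn nearly $\hat\rho$. The best dependence of the learning rate on $\tau$ and the case of function approximation remain open.

## References

Abounadi, J.; Bertsekas, D.; and Borkar, V. S. 2001. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization* 40(3):681–698.

Aldous, D., and Fill, J. A. 2002. *Reversible Markov Chains and Random Walks on Graphs*. Online monograph.

Bartlett, P. L., and Tewari, A. 2009. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *UAI*.

Bubeck, S.; Perchet, V.; and Rigollet, P. 2013. Bounded regret in stochastic multi-armed bandits. In *COLT*.

Denrell, J., and March, J. G. 2001. Adaptation as information restriction: The hot stove effect. *Organization Science* 12(5):523–538.

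Even-Dar, E., and Mansour, Y. 2001. Convergence of optimistic and incremental Q-learning. In *NIPS*.

Fruit, R.; Pirotta, M.; Lazaric, A.; and Ortner, R. 2018. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. In *ICML*.

Hajiabolhassan, H., and Ortner, R. 2025. Online regret bounds for satisficing in Markov decision processes. *Mathematics of Operations Research*. doi:10.1287/moor.2023.0275.

Kar, A.; Chandak, S.; Singh, R.; and Bhatnagar, S. 2026. $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676.

Peng, Y. 2026. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Singh, R.; Chandak, S.; Moulines, E.; Borkar, V. S.; and Bambos, N. 2026. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.

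Strehl, A. L.; Li, L.; Wiewiora, E.; Langford, J.; and Littman, M. L. 2006. PAC model-free reinforcement learning. In *ICML*.

Tamatsukuri, A., and Takahashi, T. 2019. Guaranteed satisficing and finite regret: Analysis of a cognitive satisficing value function. *BioSystems* 180. arXiv:1812.05795.

Wan, Y.; Naik, A.; and Sutton, R. S. 2021. Learning and planning in average-reward Markov decision processes. In *ICML*.

Wan, Y.; Yu, H.; and Sutton, R. S. 2024. On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.

Wei, C.-Y.; Jafarnia-Jahromi, M.; Luo, H.; Sharma, H.; and Jain, R. 2020. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In *ICML*.

Yang, S.; Gao, Y.; An, B.; Wang, H.; and Chen, X. 2016. Efficient average reward reinforcement learning using constant shifting values. In *AAAI*.

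Zhang, Z., and Xie, Q. 2023. Sharper model-free reinforcement learning for average-reward Markov decision processes. In *COLT*.
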